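# Exact Structural Learning from Many Weak Views with Separated Sharing Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SLIDE model describes multi-view data by a binary structure matrix that records which latent components are present in which views. We study how much signal is needed to recover this matrix exactly when the number of views $d$ and the total rank $r$ may both be large. Each view is an $n\times p$ matrix with standard Gaussian noise, where $n\le dp$ and $\log d\le p$. We assume that the singular values of the structured signal in each view are of a known common order $\theta$. We also assume that distinct sharing patterns, including the empty one, differ in a fixed fraction of the views. Writing $\mu=\theta^4/p$, we prove that the minimax threshold is $\mu\asymp n/d+\log d$ at every rank. We give a polynomial-time algorithm that succeeds once $\mu\gtrsim n/d+r/\sqrt d+\log d$. For $r\le p/16$, a lower bound against low-degree polynomials matches the additional term up to the square root of the degree. Thus the structure can be learned efficiently far below the level $\mu\asymp n$ at which a component emerges in the spectrum of a single view. In contrast, when $p\asymp n$, $r=o(n)$ and $d\to\infty$, the global solution path of the penalized problem used by SLIDE needs $\mu\gtrsim n$.

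## 1 Introduction

Multi-view data consist of several sets of measurements on the same samples. Linked component models such as JIVE (Lock et al., 2013) explain these data through latent scores that are either common to all views or specific to one. The SLIDE model of Gaynanova and Li (2017) allows each score to be shared by an arbitrary subset of the views, which we call its pattern. The collection of patterns, counted with multiplicity, is the structure of the data.

Gaynanova and Li argue that the structure should be selected jointly, rather than assembled from separate analyses of the views. They also identify the obstacle: there are $\binom{r+2^d-1}{2^d-1}$ structures with $d$ views and rank at most $r$. They generate a short list of candidates from a penalized factorization, and leave open when this list contains the truth. Behind this lie two basic questions. How much weaker can the signal be if the structure is learned jointly? And how much of this gain is available in polynomial time?

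Later methods for partial sharing include those of Yi et al. (2022), Choi and Jung (2022) and Prothero et al. (2024). Much of the available theory starts from an estimate of the signal subspace of each view (Feng et al., 2018; Sergazinov et al., 2024; Kim and Jung, 2026). Yang and Ma (2025) allow many views and obtain optimal high-signal rates for the globally shared subspace, but take the ranks as known and require every view to be strong on its own. Weak views can be pooled to estimate scores of fixed rank (Baharav et al., 2025), and sharp thresholds are known for related models with a fixed number of views (Du et al., 2026; Yang, Sen and Lu, 2026). To our knowledge, exact recovery of a structure of growing rank from many weak views has not been established.

Our first contribution is the minimax threshold for this problem, for well-conditioned signals in Gaussian noise whose patterns differ in a fixed fraction of the views. The dimension term in the required signal-to-noise ratio falls from $n$ to $n/d$, whatever the rank. Patterns may be nested, and loadings within a view need not be orthogonal.

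Our second contribution is a polynomial-time algorithm whose only additional requirement is a term $r/\sqrt d$. We prove a corresponding lower bound for low-degree polynomials. Thus there is no computational price when $r\lesssim n/\sqrt d$, and the lower bound indicates one at larger ranks. Finally, we show that in the proportional regime with $r=o(n)$, the penalized path of SLIDE needs single-view signal strength even as $d\to\infty$.

Several ingredients have precedents. Lei et al. (2023) found a gap between linear and square-root accumulation over layers in two-community multilayer networks, and our hard instance uses random signs as theirs does. The low-degree calculation follows Bandeira et al. (2020). Gaussian rounding with inverse polynomial success probability appears in the robust tensor decomposition of Ma et al. (2016), and covering arguments for density matrices appear in Brandão and Harrow (2015). Unlike in joint diagonalization (He and Kressner, 2022), our signal matrices can be far from commuting. We also use imaginary noise to remove bias, a device from the measurement error literature (Stefanski, 1989). Here it lets us add up to $n$ estimated projections without accumulating their errors.

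### 1.1 Notation

We write $\|M\|$ and $\|M\|_F$ for the spectral and Frobenius norms, $\sigma_k(M)$ for the $k$th singular value, and $\langle\cdot,\cdot\rangle$ for the real trace inner product. For complex matrices, $M^\top$ is the plain transpose and $M^*$ is the conjugate transpose. Vectors in $\{0,1\}^d$ are identified with subsets of $\{1,\dots,d\}$, and $\operatorname{dist}$ is the Hamming distance. A density matrix is a real positive semidefinite matrix of trace one. The letter $C$ denotes constants that depend only on the parameters $\delta,\kappa,\alpha$ introduced below.

### 1.2 Paper Organization

Section 2 gives the model and the main results. Section 3 constructs the estimators, and Section 4 discusses limitations. All proofs are in Appendix A.

## 2 Model and Main Results

We observe $d\ge2$ views
$$X_i=Z_i+E_i\in\mathbb R^{n\times p},\qquad i=1,\dots,d,$$
where all noise entries are independent $N(0,1)$. We write $X=[X_1\dots X_d]$ and $Z=[Z_1\dots Z_d]$. Views of unequal width can be padded with noise columns. Throughout,
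$$n\le dp,\qquad \log d\le p. \tag{1}$$

**Definition 1.** *Fix $\delta\in(0,1/2]$ and $\kappa\ge1$. For $\theta>0$ and $1\le r\le n$, the class $\mathcal M_r(\theta)$ consists of the signals*
$$Z=UV^\top+B,\qquad U\in\mathbb R^{n\times r_0},\quad U^\top U=I,\quad V=[V_1^\top\dots V_d^\top]^\top,\quad 0\le r_0\le r,$$
*with a structure matrix $S\in\{0,1\}^{d\times r_0}$ having no zero columns, such that:*

1. *Column $j$ of $V_i$ is zero if $s_{ij}=0$. The remaining columns of $V_i$ are linearly independent, with smallest singular value at least $\theta$. Moreover, $\|Z_i\|\le\kappa\theta$.*
2. *If $\mathcal C$ is the set of columns of $S$, then distinct elements of $\mathcal C\cup\{0\}$ are at Hamming distance at least $\delta d$.*
3. *The background $B$ satisfies $U^\top B=0$, $BV=0$ and $\|B\|^2\le\delta d\theta^2/2$.*

Recovering $S$ means recovering it up to the order of its columns. Equivalently, we must find $\mathcal C$ and the multiplicity $r_b$ of every $b\in\mathcal C$. Estimators may be randomized and may use $\theta,\delta,\kappa$, but they are not given any ranks. We measure the signal-to-noise ratio by
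$$\mu=\theta^4/p .$$

### 2.1 Connections to the SLIDE Model

With $B=0$ this is the SLIDE model. Condition 1 quantifies the linear independence under which Gaynanova and Li show that $S$ is unique. For fixed $d$, condition 2 holds for every structure with $\delta=1/d$. For large $d$, it holds when the patterns are unions of a bounded number of disjoint groups of views of comparable size. It also holds, with high probability, for the globally shared pattern together with exponentially many uniformly random ones.

The background accommodates individual and rarely shared components. It may contain any number of further SLIDE components, each present in at most $\delta d/(2\kappa^2)$ views, if their concatenated loadings are orthogonal to $V$. These components are tolerated but not recovered.

Let $Q=UU^\top$, and let $\Pi_b$ project onto the span of the scores with pattern $b$. Put
$$P_i=\sum_{b\in\mathcal C:\,i\in b}\Pi_b,\qquad A_i=\frac{QZ_iZ_i^\top Q}{\theta^2},\qquad G_0=\frac{ZZ^\top}{d\theta^2}.$$
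Then
$$P_i\preceq A_i\preceq\kappa^2P_i,\qquad G_0=\frac1d\sum_iA_i+\frac{BB^\top}{d\theta^2},\qquad r_0\le p/\delta. \tag{2}$$
The last bound holds because $S$ has at least $r_0\delta d$ and at most $dp$ ones. The eigenvalues of $G_0$ are at least $\delta$ on the range of $Q$ and at most $\delta/2$ on its complement. Hence $Z$ determines $Q$, the commuting projections $P_i$, and $S$.

### 2.2 Statistical and Computational Thresholds

Fix an error probability $\alpha\in(0,1)$.

**Theorem 1.** *Assume (1).*

1. *If $\mu\ge C(n/d+\log d)$, there is an estimator that recovers $S$ with probability at least $1-\alpha$ for every $Z\in\mathcal M_r(\theta)$.*
2. *If $\mu\le\frac38(n/d+\log d)$, every estimator fails with probability at least $1/4$ for some $Z\in\mathcal M_1(\theta)$.*

The estimator in part 1 examines all $2^d$ patterns. The next result removes this search.

**Theorem 2.** *Assume (1) and*
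$$\mu\ge C\Big(\frac nd+\frac r{\sqrt d}+\log d\Big).$$
*There is a randomized algorithm that recovers $S$ with probability at least $1-\alpha$ for every $Z\in\mathcal M_r(\theta)$. Its running time is polynomial in $n,p,d$, with an exponent depending only on $\delta$ and $\kappa$.*

We count real arithmetic operations, and treat Gaussian sampling, spectral decompositions and semidefinite programs of polynomial size as polynomial-time steps.

**Theorem 3.** *Let $\delta\le1/4$, $\kappa\ge5$ and $r\le\min(n,p/16)$. There are two priors on $Z$, with data distributions $\mathbb P_0$ and $\mathbb P_1$, that have the following properties.*

1. *With probability at least $1-2de^{-p/32}-2e^{-d/8}$, the signal belongs to $\mathcal M_r(\theta)$ and has rank $r$, with all components globally shared under the first prior and exactly $r-1$ under the second.*
2. *If $1\le D\le p$ and $\mu\le r/(30\sqrt{dD})$, then every polynomial $f(X)$ of degree at most $D$ satisfies*
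$$|\mathbb E_1f-\mathbb E_0f|\le\frac{27\mu\sqrt{dD}}{r}\sqrt{\operatorname{Var}_0f}.$$

**Remark 1.** Let $d\to\infty$, $p/\log d\to\infty$ and $n/d+\log d\ll\mu\ll r/\sqrt{dD}$. The estimator of Theorem 1 then distinguishes the two priors, while no polynomial of degree $D$ separates them. Such bounds are standard evidence of computational hardness (Kunisky et al., 2019). They are not lower bounds against all algorithms.

For comparison, SLIDE obtains its candidates from the problem
$$\min_{\widetilde U^\top\widetilde U=I_n,\ \widetilde V}\ \sum_{i=1}^d\Big\{\frac12\|a_iX_i-\widetilde U\widetilde V_i^\top\|_F^2+\lambda_i\sum_{j=1}^n\|\widetilde V_{ij}\|_2\Big\}, \tag{3}$$
where $\widetilde V_{ij}$ is column $j$ of $\widetilde V_i$, $a_i=1/\|X_i\|_F$, and $\lambda_i=\lambda$. We allow arbitrary data-dependent $a_i>0$ and $\lambda_i\ge0$.

**Proposition 1.** *Let $n,d\to\infty$ with $p\asymp n$. Let $Z\in\mathcal M_r(\theta)$ be nonzero, with $B=0$, $r=o(n)$ and $\limsup\kappa^2\theta^2/n<1$. With probability tending to one, no global minimizer of (3), for any $a_i$ and $\lambda_i$, has structure $S$.*

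For instance, let $p\asymp n$, $d\asymp\sqrt n$ and $r\le n^{3/4}$. The path needs $\theta^2\gtrsim n$. The algorithm of Theorem 2 needs $\theta^2\gtrsim n^{3/4}$, which is optimal by Theorem 1.

## 3 Structure Selection

The procedure has three steps. We pool the views, build a short list containing an approximation to each true pattern, and then extract the exact patterns and their ranks. We use the constants
$$h=\delta/10,\qquad J=\lceil1/h\rceil,\qquad \tau=\frac h{128\kappa^2},\qquad\gamma=\frac\tau{2\kappa^2},$$
and fix $\epsilon=\epsilon(\delta,\kappa)>0$ with $\sqrt{13\epsilon}+14\kappa^2\epsilon\le\gamma/2$. In particular, $\epsilon\le\tau/4$.

We first split the data in the usual way. Let $\Omega_1,\dots,\Omega_7$ be independent standard Gaussian matrices with average $\bar\Omega$. The matrices $X^{(k)}=X/\sqrt7+\Omega_k-\bar\Omega$ are independent, with mean $Z/\sqrt7$ and standard Gaussian noise. In this section and its proofs we rename $Z/\sqrt7$ and $\theta/\sqrt7$ as $Z$ and $\theta$. This only changes $C$.

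### 3.1 Pooling the Views

With fresh standard Gaussian matrices $\Omega,\Omega'$, set
$$W=X^{(1)}+\sqrt{-1}\,\Omega,\qquad W'=X^{(2)}+\sqrt{-1}\,\Omega'.$$
For a matrix $M$ with no eigenvalue of modulus $s$, let
$$\mathcal R_s(M)=\frac1{2\pi\sqrt{-1}}\oint_{|z|=s}(zI-M)^{-1}dz$$
be its spectral projection for the eigenvalues inside the circle. For $c\subseteq\{1,\dots,d\}$, define
$$\begin{gathered}\widehat G_0=\frac{WW^\top}{d\theta^2},\qquad\widehat\Gamma_0=\mathcal R_{3\delta/4}(\widehat G_0),\qquad\widehat Q=I-\widehat\Gamma_0,\\ \Psi_i=\widehat QW_i',\qquad Y_i=\frac{\Psi_i\Psi_i^\top}{\theta^2},\qquad\widehat M_c=\frac1d\sum_{i\notin c}Y_i.\end{gathered} \tag{4}$$
No complex conjugates occur, so these are holomorphic functions of $(W,W')$. The matrix $\widehat M_c$ estimates $M_c=d^{-1}\sum_{i\notin c}A_i$.

The kernel of $M_b$ contains the scores with pattern $b$, but also those whose patterns are contained in $b$. We therefore process patterns in order of size. For $\ell=1,\dots,J$, let
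$$\mathcal C_\ell=\{b\in\mathcal C:(\ell-1)hd<|b|\le\ell hd\},\qquad\Gamma_\ell=\Gamma_{\ell-1}+\sum_{b\in\mathcal C_\ell}\Pi_b,$$
where $\Gamma_0=I-Q$.

**Lemma 1.** *Let $|c|\le(\ell+1)hd$. At most one $b\in\bigcup_{k\ge\ell}\mathcal C_k$ satisfies $|b\setminus c|<hd$; call it the match of $c$. If there is no match, then $M_c+\Gamma_{\ell-1}\succeq hI$. If $b$ is the match, then*
$$\operatorname{dist}(b,c)<0.4\,\delta d,\qquad M_c+\Gamma_{\ell-1}\succeq h(I-\Pi_b),\qquad\|(M_c+\Gamma_{\ell-1})\Pi_b\|\le\kappa^2|b\setminus c|/d.$$

For $b\in\mathcal C_\ell$, the matrix $G_b=M_b+\Gamma_{\ell-1}$ thus has spectrum in $\{0\}\cup[h,\infty)$, and $\Pi_b=\mathcal R_{h/2}(G_b)$. If the patterns were known, we could compute
$$\widehat G_b=\widehat M_b+\widehat\Gamma_{\ell-1},\qquad\widehat\Pi_b=\mathcal R_{h/2}(\widehat G_b)\quad(b\in\mathcal C_\ell),\qquad\widehat\Gamma_\ell=\widehat\Gamma_{\ell-1}+\sum_{b\in\mathcal C_\ell}\widehat\Pi_b. \tag{5}$$
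The last sum can have $n$ terms, each with an error of constant order. The key fact is that these errors do not accumulate. Let $\mathcal E$ be the event that (4) and (5) are well defined and that, for all $\ell\ge0$, $c$ and $b\in\mathcal C$,
$$\|\widehat\Gamma_\ell-\Gamma_\ell\|\le\epsilon,\qquad\|\widehat M_c-M_c\|\le\epsilon,\qquad\|\widehat\Pi_b-\Pi_b\|\le\epsilon .$$

**Proposition 2.** *If $\mu\ge C(n/d+\log d)$, then $\mathbb P(\mathcal E)\ge1-\alpha/3$.*

Idempotent matrices at distance less than one have equal rank. So on $\mathcal E$ we have $\operatorname{rank}\widehat Q=r_0$ and $\operatorname{rank}\widehat\Pi_b=r_b$.

### 3.2 Reducing the Number of Patterns

Call a list $\mathcal L\subseteq\{0,1\}^d$ *covering* if every $b\in\mathcal C$ is within distance $\gamma d$ of an element of $\mathcal L$.

A unit score $u$ reveals its pattern through the vector $(u^\top A_iu)_{i\le d}$. The individual $A_i$ cannot be estimated accurately. However, distances between these vectors depend only on $\sum_iA_i\otimes A_i$, which can be estimated. Algorithm 1 constructs bounded surrogate matrices with nearly the same tensor square, and explores their quadratic forms at random. Both algorithms below stop with an arbitrary output if a step is undefined.

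---
**Algorithm 1** Construction of the candidate list

1. Let $k=\operatorname{rank}\widehat Q$. If $k=0$, return the empty list. Otherwise let $\widehat U\in\mathbb R^{n\times k}$ hold the leading orthonormal eigenvectors of $\operatorname{Re}\widehat Q$.
2. Compute $\widehat\Phi=d^{-1}\sum_iF_i\otimes F_i'$, where
$$F_i=\theta^{-2}\widehat U^\top X_i^{(4)}X_i^{(5)\top}\widehat U,\qquad F_i'=\theta^{-2}\widehat U^\top X_i^{(6)}X_i^{(7)\top}\widehat U.$$
3. Find real symmetric $k\times k$ matrices $\Theta_1,\dots,\Theta_{k^2}$ with
$$\sum_j\Theta_j^2\preceq\kappa^4I,\qquad\Big\|\sum_j\Theta_j\otimes\Theta_j-\widehat\Phi\Big\|\le2\epsilon. \tag{6}$$
Put $\phi(\rho)=(\langle\Theta_j,\rho\rangle)_j$, $\ \nu=\epsilon/(4\kappa^2\sqrt{2\log(2k)})$ and $a=32\kappa^8/\epsilon^2$.
4. Repeat $\lceil C(2k)^{a+1}\rceil$ times:
   - Draw $y\sim N(0,\nu^2I_{k^2})$ and find a density matrix $\rho$ minimizing $\|\phi(\rho)-y\|_2$.
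   - Add $\{i:\langle\operatorname{Re}Y_i,\widehat U\rho\widehat U^\top\rangle>1/2\}$ to $\mathcal L$.
---

Both sums in (6) are linear in $\sum_j\operatorname{vec}(\Theta_j)\operatorname{vec}(\Theta_j)^\top$. This ranges over all positive semidefinite operators on the space of symmetric matrices, so step 3 is a semidefinite program.

**Proposition 3.** *Let $\mu\ge C(n/d+r/\sqrt d+\log d)$. Conditionally on any $(W,W')$ in $\mathcal E$, Algorithm 1 returns a covering list with probability at least $1-\alpha/3$.*

### 3.3 Selecting the Patterns and Their Ranks

The list may contain many spurious patterns, and need not contain any true pattern exactly. Algorithm 2 handles both defects.

---
**Algorithm 2** Selection of the structure from a list $\mathcal L$

For $\ell=1,\dots,J$:

1. Set $\mathcal D=\emptyset$. For each $c\in\mathcal L$ with $|c|\le(\ell+1)hd$:
   - Skip $c$ if its distance from some element of $\mathcal D$ is less than $\delta d/2$.
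   - Skip $c$ if the smallest eigenvalue of $\operatorname{Re}(\widehat M_c+\widehat\Gamma_{\ell-1})$ exceeds $\tau$.
   - Otherwise take a corresponding real unit eigenvector $x$, and add $\{i:\|X_i^{(3)\top}x\|_2^2>p+\theta^2/2\}$ to $\mathcal D$.
2. Apply (5) with $\{b\in\mathcal D:|b|\le\ell hd\}$ in place of $\mathcal C_\ell$. Output each such $b$ with multiplicity $\operatorname{rank}\widehat\Pi_b$.
---

**Proposition 4.** *Let $\mu\ge C(n/d+\log d)$, and let $\mathcal L$ be constructed without using $X^{(3)}$. Conditionally on any $(W,W')$ in $\mathcal E$ and any covering $\mathcal L$, Algorithm 2 recovers $S$ with probability at least $1-\alpha/3$.*

## 4 Discussion

For separated patterns, joint selection of the structure is possible at a much lower signal level than spectral analysis of a single view. The exponential number of patterns does not prevent an efficient algorithm from realizing a polynomial part of this gain, or all of it when $r\lesssim n/\sqrt d$. In the hard instance of Theorem 3 the joint score space is known, and the difficulty lies entirely in dividing it among the patterns.

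Our results concern thresholds, and we do not propose the algorithms for practical use. The constants deteriorate quickly as $\delta\to0$, and the exponent in Theorem 2 is large. The analysis uses Gaussian noise of known variance and the exact orthogonality of scores in the SLIDE model. We do not determine the thresholds for patterns at distance $o(d)$. Proposition 1 gives a necessary condition for the path question of Gaynanova and Li, and we do not give sufficient conditions for that path.

## A Technical Proofs

We use three published facts.

**(F1)** Let $\Omega$ be a standard Gaussian $a\times b$ matrix with $a\ge b$. With probability at least $1-2e^{-t^2/2}$, all its singular values are within $\sqrt b+t$ of $\sqrt a$ (Davidson and Szarek, 2001). In particular, $\mathbb E\|\Omega\|^2\le C(a+b)$.

**(F2)** For symmetric $k\times k$ matrices $\Theta_j$ and independent standard Gaussian $g_j$,
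$$\mathbb E\Big\|\sum_jg_j\Theta_j\Big\|\le\sqrt{2\log(2k)}\,\Big\|\sum_j\Theta_j^2\Big\|^{1/2}$$
(Tropp, 2015, Theorem 4.1.1).

**(F3)** For fixed $k\times k$ matrices $N_i$ and independent standard complex Gaussian $k\times k$ matrices $\Omega_i$,
$$\mathbb E\Big\|\sum_i\Omega_i\otimes N_i\Big\|\le C\sqrt k\Big(\sum_i\|N_i\|^2\Big)^{1/2}$$
with an absolute constant $C$ (Haagerup and Thorbjørnsen, 1999; see Pisier, 2012, Corollary 4.5). By Jensen's inequality, the same holds for real Gaussian matrices.

Put $m=n/d+\log d$ and $\eta^2=m(\theta^2+p)/\theta^4$. By (1), $m\le2p$. Hence $\mu\ge Km$ implies $\eta^2\le\sqrt{2/K}+1/K$, so in the upper bounds we may take $\eta$ to be as small a constant as we wish. "With high probability" means with failure probability at most a prescribed constant fraction of $\alpha$.

### A.1 Proof of Lemma 1

If $|b|>(\ell-1)hd$ and $|b\setminus c|<hd$, then
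$$\operatorname{dist}(b,c)=|c|-|b|+2|b\setminus c|<4hd=0.4\,\delta d.$$
By separation, at most one such $b$ exists. By (2),
$$M_c\succeq\frac1d\sum_{i\notin c}P_i=\sum_{b\in\mathcal C}\frac{|b\setminus c|}d\,\Pi_b .$$
Since $\Gamma_{\ell-1}=I-\sum_{k\ge\ell}\sum_{b\in\mathcal C_k}\Pi_b$, both lower bounds follow. For the last claim, note that $\Gamma_{\ell-1}\Pi_b=0$, that $A_i\Pi_b=0$ for $i\notin b$, and that $\|A_i\|\le\kappa^2$. $\square$

### A.2 Proof of Proposition 2

**Step 1: a martingale bound.** Realize $(W,W')$ as the endpoint of a process $w_t=(W_t,W_t')$, $0\le t\le2$, started at $(Z,Z)$. During $[0,1]$ only the first block moves, and during $[1,2]$ only the second. The real and imaginary parts of the moving entries are independent standard Brownian motions. We write $\partial$ for the derivative in a direction of unit Frobenius norm within the moving block.

Let $F$ be a holomorphic map from an open set to $\mathbb C^{n\times n}$. Let $t_*\le2$ be a stopping time such that, for $t\le t_*$, the point $w_t$ lies in that set and $\|\partial F(w_t)\|_F\le L_F$ in all such directions. We claim that for $s\ge0$,
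$$\mathbb P\big(\|F(w_{t_*})-F(w_0)\|>CL_F\sqrt{n+s}\big)\le e^{-s}. \tag{7}$$
For real unit vectors $x,y$, the real and imaginary parts of $x^\top Fy$ are harmonic in each block. By Itô's formula, along the stopped process they are continuous local martingales with quadratic variation at most $2L_F^2$. Each therefore moves by more than $u$ with probability at most $2\exp(-u^2/(4L_F^2))$. A union bound over $x,y$ in a $1/4$-net of the sphere, of size at most $9^n$, proves (7).

**Step 2: the stopping time.** Let $\mathcal O$ be the open set of pairs $(W,W')$ for which (4) and (5) are defined. On $\mathcal O$ all these matrices are holomorphic, and all except $\Psi_i$ are complex symmetric. Introduce also the holomorphic matrix
$$T=\sum_{b\in\mathcal C}\widehat\Pi_b\Pi_b .$$
At $(Z,Z)$ every hatted matrix equals its target, and $T=Q$. Let $\mathcal O'\subseteq\mathcal O$ be the open set where, for all $\ell$ and $c$,
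$$\|\widehat G_0-G_0\|,\ \|\widehat\Gamma_\ell-\Gamma_\ell\|,\ \|\widehat M_c-M_c\|<h/16,\qquad\|T-Q\|<1, \tag{8}$$
$$\|W\|^2<C_1d(\theta^2+p),\qquad\sum_i\|\Psi_i\|^2<C_1d(\theta^2+p). \tag{9}$$
The constant $C_1>4\kappa^2$ is chosen below.

Under (8), the resolvent of $\widehat G_0$ on its contour has norm at most $8/\delta$. Also $\|\widehat G_b-G_b\|\le h/8$, so the resolvent of $\widehat G_b$ on its contour has norm at most $4/h$. The resolvent identity gives
$$\|\widehat\Pi_b-\Pi_b\|\le\frac4h\|\widehat G_b-G_b\|\le\frac12. \tag{10}$$
By induction on $\ell$, the resolvent bounds also show that the closure of $\mathcal O'$ lies in $\mathcal O$. Let $t_*$ be the exit time from $\mathcal O'$, capped at $2$.

We first check that (9) holds at $t_*$ with high probability. Doob's inequality, (F1) and $n\le dp$ give $\mathbb E\sup_t\|W_t-Z\|^2\le Cdp$, while $\|Z\|^2\le\kappa^2d\theta^2$. For $t\le\min(1,t_*)$ we have $\Psi_i=\widehat QZ_i$, so $\sum_i\|\Psi_i\|^2\le4\kappa^2d\theta^2$.

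On $\{t_*\ge1\}$, condition on the process up to time $1$. The matrix $\widehat Q$ is then fixed, with norm at most $2$ and rank $r_0\le p/\delta$. By unitary invariance, $\|\widehat Q(W'_{t,i}-Z_i)\|$ is at most twice the norm of an $r_0\times p$ complex Brownian motion. Hence the conditional expectation of $\sum_i\sup_{t\ge1}\|\Psi_i\|^2$ is at most $Cd(\theta^2+p)$. None of these constants depends on $C_1$, so Markov's inequality gives the claim for large $C_1$. We now fix $C_1$.

**Step 3: the estimated projections are almost orthogonal.** Let $t\le t_*$. Idempotence gives
$$\widehat\Pi_b(I+\Pi_b-\widehat\Pi_b)=\widehat\Pi_b\Pi_b=T\Pi_b .$$
By (10), the inverse of the matrix in parentheses has norm at most $2$. Since $\|T\|\le2$,
$$\sum_b\widehat\Pi_b\widehat\Pi_b^*\preceq4TQT^*\preceq16I .$$
As $\widehat\Pi_b^\top=\widehat\Pi_b$, complex conjugation gives $\sum_b\widehat\Pi_b^*\widehat\Pi_b\preceq16I$ as well. Therefore, for arbitrary matrices $N$ and $N_b$,
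$$\sum_b\|N\widehat\Pi_b\|_F^2\le16\|N\|_F^2,\qquad\Big\|\sum_bN_b\widehat\Pi_b\Big\|_F^2\le16\sum_b\|N_b\|_F^2. \tag{11}$$

**Step 4: derivative bounds.** Let $L=\theta^{-2}\sqrt{(\theta^2+p)/d}$ and $t\le t_*$. From (9) and the resolvent bound,
$$\|\partial\widehat G_0\|_F\le\frac{2\|W\|}{d\theta^2}\le CL,\qquad\|\partial\widehat\Gamma_0\|_F\le CL .$$
With $\Psi=[\Psi_1\dots\Psi_d]$, the Cauchy–Schwarz inequality gives
$$\frac1d\sum_i\|\partial Y_i\|_F\le\frac2{d\theta^2}\Big(\sum_i\|\Psi_i\|^2\Big)^{1/2}\|\partial\Psi\|_F\le CL. \tag{12}$$
To verify the last inequality, consider the two time intervals. In the first, $\|\partial\Psi\|_F=\|(\partial\widehat Q)Z\|_F\le CL\theta\sqrt d$ and $\sum_i\|\Psi_i\|^2\le Cd\theta^2$. In the second, $\|\partial\Psi\|_F\le2$ and (9) applies. In particular, (12) gives $\|\partial\widehat M_c\|_F\le CL$ for every $c$.

For $b\in\mathcal C_\ell$, let $\Delta_b=(\partial\widehat\Pi_b)\widehat\Pi_b$. Differentiating $\widehat\Pi_b^2=\widehat\Pi_b$ and using symmetry, we get
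$$\partial\widehat\Pi_b=\Delta_b+\Delta_b^\top,\qquad\Delta_b=\Delta_b\widehat\Pi_b .$$
The resolvent $R(z)=(zI-\widehat G_b)^{-1}$ commutes with $\widehat\Pi_b$. Hence
$$\Delta_b=\frac1{2\pi\sqrt{-1}}\oint_{|z|=h/2}R(z)(\partial\widehat G_b)\widehat\Pi_bR(z)\,dz,\qquad\|\Delta_b\|_F\le\frac8h\|(\partial\widehat G_b)\widehat\Pi_b\|_F .$$
Moreover,
$$\|(\partial\widehat G_b)\widehat\Pi_b\|_F\le\frac1d\sum_{i=1}^d\|(\partial Y_i)\widehat\Pi_b\|_F+\|(\partial\widehat\Gamma_{\ell-1})\widehat\Pi_b\|_F .$$
Minkowski's inequality, the first part of (11), and (12) now give
$$\Big(\sum_{b\in\mathcal C_\ell}\|\Delta_b\|_F^2\Big)^{1/2}\le\frac{32}h\big(CL+\|\partial\widehat\Gamma_{\ell-1}\|_F\big).$$
By the second part of (11),
$$\|\partial\widehat\Gamma_\ell-\partial\widehat\Gamma_{\ell-1}\|_F\le8\Big(\sum_{b\in\mathcal C_\ell}\|\Delta_b\|_F^2\Big)^{1/2}.$$
The number of layers $J$ depends only on $\delta$. Induction therefore yields $\|\partial\widehat\Gamma_\ell\|_F\le CL$ for all $\ell$, and $\sum_{b\in\mathcal C}\|\Delta_b\|_F^2\le CL^2$. Since the $\Pi_b$ are mutually orthogonal,
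$$\|\partial T\|_F^2=\sum_b\|(\partial\widehat\Pi_b)\Pi_b\|_F^2\le CL^2 .$$

**Step 5: conclusion.** Apply (7) with $s=d+C$ to the $2^d+J+3$ maps in (8). With high probability, all their deviations at $t_*$ are at most $CL\sqrt{n+d}\le C\eta$. For small $\eta$, both (8) and (9) then hold at $t_*$. Thus $w_{t_*}\in\mathcal O'$, which forces $t_*=2$. The bound $C\eta$, together with (10), gives $\mathcal E$ when $\eta$ is small enough. $\square$

### A.3 Proof of Proposition 3

Condition on $(W,W')$ in $\mathcal E$. Then $k=r_0$, and we may assume $k\ge1$. The eigenvalues of $\operatorname{Re}\widehat Q$ are within $\epsilon$ of those of $Q$, so
$$\|\widehat U\widehat U^\top-Q\|\le2\epsilon. \tag{13}$$
Let $\widetilde Z_i=\widehat U^\top Z_i$, $\ \widetilde A_i=\widetilde Z_i\widetilde Z_i^\top/\theta^2$ and $\Phi=d^{-1}\sum_i\widetilde A_i\otimes\widetilde A_i$.

**Step 1: estimation of $\Phi$.** Write $\widetilde X_i^{(j)}=\widehat U^\top X_i^{(j)}=\widetilde Z_i+\widetilde E_i^{(j)}$ for $j=4,\dots,7$. The $\widetilde E_i^{(j)}$ are independent standard Gaussian $k\times p$ matrices, and
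$$\theta^2(F_i-\widetilde A_i)=\widetilde X_i^{(4)}\widetilde E_i^{(5)\top}+\widetilde E_i^{(4)}\widetilde Z_i^\top. \tag{14}$$
For fixed $R_i\in\mathbb R^{k\times p}$, the matrix $R_i\widetilde E_i^{(j)\top}$ has independent $N(0,R_iR_i^\top)$ columns. Adding an independent centered Gaussian matrix turns it into $\|R_i\|$ times a standard Gaussian matrix. Jensen's inequality, (F1) and (F3) therefore give
$$\mathbb E\|R_i\widetilde E_i^{(j)\top}\|^2\le Ck\|R_i\|^2,\qquad\mathbb E\Big\|\sum_iR_i\widetilde E_i^{(j)\top}\otimes N_i\Big\|\le C\sqrt k\Big(\sum_i\|R_i\|^2\|N_i\|^2\Big)^{1/2}.$$
Apply these bounds to the first term of (14) conditionally on the $\widetilde X_i^{(4)}$, and to the second term after transposition. Since $k\le p/\delta$, we have $\mathbb E\|\widetilde X_i^{(4)}\|^2\le C(\theta^2+p)$. With $s^2=k(\theta^2+p)/\theta^4$, we obtain
$$\mathbb E\|F_i-\widetilde A_i\|^2\le Cs^2,\qquad\mathbb E\Big\|\sum_i(F_i-\widetilde A_i)\otimes N_i\Big\|\le Cs\Big(\sum_i\mathbb E\|N_i\|^2\Big)^{1/2}$$
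whenever the $N_i$ are independent of $(X^{(4)},X^{(5)})$. The analogous bounds hold for $F_i'$. The identity
$$F_i\otimes F_i'-\widetilde A_i\otimes\widetilde A_i=(F_i-\widetilde A_i)\otimes F_i'+\widetilde A_i\otimes(F_i'-\widetilde A_i)$$
then yields
$$\mathbb E\|\widehat\Phi-\Phi\|\le C(s+s^2)/\sqrt d .$$
If $\mu\ge Kk/\sqrt d$, then $k\le p/\delta$ implies $s^2/\sqrt d\le(\delta K)^{-1/2}+1/K$. Also $s/\sqrt d\le(s^2/\sqrt d)^{1/2}$. For large $K$ we thus have $\|\widehat\Phi-\Phi\|\le\epsilon$ with high probability. We work on this event.

**Step 2: the surrogate matrices.** The operator $d^{-1}\sum_i\operatorname{vec}(\widetilde A_i)\operatorname{vec}(\widetilde A_i)^\top$ is feasible for (6). Every solution satisfies $\|\sum_j\Theta_j\otimes\Theta_j-\Phi\|\le3\epsilon$. For density matrices $\rho,\rho'$, the matrix $(\rho-\rho')\otimes(\rho-\rho')$ has nuclear norm at most $4$. Taking inner products with it gives
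$$\frac1d\sum_i\langle\widetilde A_i,\rho-\rho'\rangle^2\le\|\phi(\rho)-\phi(\rho')\|_2^2+12\epsilon. \tag{15}$$

**Step 3: each target is hit with inverse polynomial probability.** Fix a density matrix $\rho'$ and put $z=\phi(\rho')$. Then $\|z\|_2^2\le\sum_j\langle\Theta_j^2,\rho'\rangle\le\kappa^4$. Let $\pi$ be the Euclidean projection onto the compact convex image of the density matrices under $\phi$. Set
$$\mathcal A=\{y:\|\pi(y)-z\|_2^2\le\epsilon\}.$$
If $y=z+\nu g$ with $g$ standard Gaussian, the projection inequality gives
$$\|\pi(y)-z\|_2^2\le\nu\langle g,\pi(y)-z\rangle\le2\nu\Big\|\sum_jg_j\Theta_j\Big\|.$$
By (F2), the right side has expectation at most $\epsilon/2$. So $\mathcal A$ has probability at least $1/2$ under $N(z,\nu^2I)$. The density of this law relative to $N(0,\nu^2I)$ has second moment $\exp(\|z\|_2^2/\nu^2)\le(2k)^a$. By the Cauchy–Schwarz inequality, $\mathcal A$ has probability at least $(2k)^{-a}/4$ under $N(0,\nu^2I)$.

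**Step 4: a hit produces a good candidate.** For each $b\in\mathcal C$, choose a unit vector $u$ in the range of $\Pi_b$. Put $v=\widehat U^\top u/\|\widehat U^\top u\|_2$ and $\rho'=vv^\top$. There are at most $k$ patterns. By Step 3, except with probability $ke^{-Ck/2}$, each has a draw $\rho$ with $\|\phi(\rho)-\phi(\rho')\|_2^2\le\epsilon$. For this draw, let $\bar\rho=\widehat U\rho\widehat U^\top$.

By (13), $\|\widehat Uv-u\|_2\le4\epsilon$ and $\|(I-Q)\widehat U\|\le2\epsilon$. Hence
$$|\langle\widetilde A_i,\rho'\rangle-u^\top A_iu|\le8\kappa^2\epsilon,\qquad|\langle\widetilde A_i,\rho\rangle-\langle A_i,\bar\rho\rangle|\le4\kappa^2\epsilon .$$
Splitting the indices by sign and using the bound on $\widehat M_c-M_c$ twice gives
$$\frac1d\sum_i|\langle\operatorname{Re}Y_i-A_i,\bar\rho\rangle|\le2\epsilon.$$
Combining these bounds with (15), we find
$$\frac1d\sum_i\big|\langle\operatorname{Re}Y_i,\bar\rho\rangle-u^\top A_iu\big|\le\sqrt{13\epsilon}+14\kappa^2\epsilon\le\gamma/2 .$$
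The number $u^\top A_iu$ is zero for $i\notin b$ and at least one for $i\in b$. Thresholding at $1/2$ therefore makes at most $\gamma d$ errors. $\square$

### A.4 Proof of Proposition 4

Consider an ideal run of Algorithm 2 that adds the match of $c$ to $\mathcal D$ instead of thresholding $X^{(3)}$. We show by induction on $\ell$ that this run is well defined and reproduces (5).

Suppose that $c$ passes the eigenvalue test at layer $\ell$. Then
$$x^\top(M_c+\Gamma_{\ell-1})x\le\tau+2\epsilon\le2\tau<h.$$
By Lemma 1, $c$ has a match $b$, and
$$\|(I-\Pi_b)x\|_2^2\le2\tau/h=(8\kappa)^{-2}. \tag{16}$$
Since a candidate is within $0.4\,\delta d$ of its match, all later candidates in this layer with the same match are skipped.

Conversely, let $b\in\mathcal C_\ell$ and take $c\in\mathcal L$ with $\operatorname{dist}(b,c)\le\gamma d$. Then $|c|\le(\ell+1)hd$, and $b$ is the match of $c$. The tested eigenvalue is at most $\kappa^2\gamma+2\epsilon\le\tau$. If $c$ is skipped for being near some $b'\in\mathcal D$, then $\operatorname{dist}(b,b')<\delta d$, so $b'=b$. In either case $b$ enters $\mathcal D$.

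The set $\mathcal D$ contains only true patterns from layers $\ell,\dots,J$. Step 2 thus retains exactly $\mathcal C_\ell$, and on $\mathcal E$ the ranks are correct.

The ideal run uses at most $nJ$ vectors $x$, all independent of $X^{(3)}$. It remains to show that thresholding returns the match for each of them. By (16) and Definition 1, $\|Z_i^\top x\|_2^2\le\theta^2/64$ for $i\notin b$. For $i\in b$,
$$\|Z_i^\top x\|_2^2\ge\theta^2\Big(\frac{\sqrt{63}-1}8\Big)^2>\frac34\theta^2 .$$
With $g$ standard Gaussian in $\mathbb R^p$,
$$\|X_i^{(3)\top}x\|_2^2-p-\|Z_i^\top x\|_2^2=2\langle Z_i^\top x,g\rangle+\|g\|_2^2-p .$$
By Gaussian and chi-squared tail bounds, this has absolute value at most $C(\theta\sqrt t+\sqrt{pt}+t)$ except with probability $4e^{-t}$. Take $t=\log(12nJd/\alpha)$. Since $\log n\le n/d+\log d$, we have $t\le Cm$, and the deviation is at most $C\eta\theta^2<\theta^2/4$. A union bound shows that the actual and ideal runs coincide with probability at least $1-\alpha/3$. $\square$

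### A.5 Proofs of Theorems 1 and 2

Part 1 of Theorem 1 follows from Propositions 2 and 4 with $\mathcal L=\{0,1\}^d$. Theorem 2 follows from Propositions 2, 3 and 4, because the list from Algorithm 1 has at most $C(2n)^{a+1}$ elements.

For part 2 of Theorem 1, we compare a fixed signal with a mixture of signals whose structures differ from it. If the chi-squared divergence is at most $1$, the total variation distance is at most $1/2$. Every estimator then fails with probability at least $1/4$ at one of these signals. For a random mean shift $H$ with independent copy $H'$, we have $1+\chi^2=\mathbb E\exp\langle H,H'\rangle$. The hypothesis implies one of the following two cases.

*Case 1: $\mu\le3n/(4d)$.* Compare $Z=0$ with $Z=uv^\top$, where $u$ and $v$ are independent and uniform on $\{\pm n^{-1/2}\}^n$ and $\{\pm\theta p^{-1/2}\}^{dp}$. The inner products $\langle u,u'\rangle$ and $\langle v,v'\rangle$ are sub-Gaussian with variance proxies $1/n$ and $d\mu$. Hence
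$$1+\chi^2\le\mathbb E\exp\big(d\mu\langle u,u'\rangle^2/2\big)\le(1-d\mu/n)^{-1/2}\le2 .$$

*Case 2: $\mu\le\log d$.* Fix one score with loadings of norm $\theta$ in the first $\lceil d/2\rceil$ views. Under the alternative, it is also present in one of the other $q=\lfloor d/2\rfloor$ views, chosen uniformly, with a loading uniform on $\{\pm\theta p^{-1/2}\}^p$. Then
$$\chi^2\le\frac{e^{\mu/2}-1}q\le\frac{\sqrt d-1}q\le1 .$$

All these signals belong to $\mathcal M_1(\theta)$. $\square$

### A.6 Proof of Theorem 3

**Part 1.** Let $U_0$ consist of the first $r$ coordinate vectors. Let $\Omega_i$ be independent standard Gaussian $p\times r$ matrices, and put
$$Z_i=\frac{2\theta}{\sqrt p}\,U_0\Sigma_i^{1/2}\Omega_i^\top .$$
Under the first prior, $\Sigma_i=I$. Under the second, $\Sigma_i=I+\xi_iuu^\top$, where $u$ is uniform on the unit sphere of $\mathbb R^r$ and the $\xi_i$ are independent uniform signs.

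Complete $u$ to an orthonormal basis. Under the second prior, the score $U_0u$ then has pattern $\{i:\xi_i=1\}$, and the other $r-1$ scores are globally shared. By (F1), except with probability $2de^{-p/32}$, all singular values of all $\Omega_i$ lie in $[\sqrt p/2,3\sqrt p/2]$. The active loadings then have singular values in $[\theta,3\sqrt2\,\theta]$. By Hoeffding's inequality, the random pattern has between $d/4$ and $3d/4$ elements except with probability $2e^{-d/8}$.

**Part 2.** Divide the first $r$ rows of $X$ by $(1+4\theta^2/p)^{1/2}$, which preserves polynomial degrees. Under $\mathbb P_0$ all entries become independent standard Gaussian. Under $\mathbb P_1$, given $(u,\xi)$, the columns are independent and their last $n-r$ coordinates remain pure noise. In view $i$, their first $r$ coordinates have law
$$N(0,I+\beta\xi_iuu^\top),\qquad\beta=\frac{4\theta^2}{p+4\theta^2}<1 .$$
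The likelihood ratio for one such vector $x$ has the expansion
$$\sum_{j\ge0}\frac{(\beta\xi_i/2)^j}{j!}\,\mathrm{He}_{2j}(\langle u,x\rangle)$$
in monic Hermite polynomials.

Take an independent copy $(u',\xi')$ and put $z=\beta^2\langle u,u'\rangle^2$. The terms of degree $2j$ in the two expansions have inner product $\binom{2j}j(\xi_i\xi_i'z/4)^j$. This is the $j$th term of the series for $(1-\xi_i\xi_i'z)^{-1/2}$. Multiply over the $dp$ columns and average over the signs. The projection $\Lambda^{\le D}$ of the full likelihood ratio onto polynomials of degree at most $D$ then satisfies
$$\|\Lambda^{\le D}\|_{L^2(\mathbb P_0)}^2=\sum_{j\le D/2}c_j\,\mathbb Ez^j,\qquad\sum_jc_jz^j=\Big(\frac{(1-z)^{-p/2}+(1+z)^{-p/2}}2\Big)^d .$$
For $j\le p/2$, the $j$th coefficient of $(1-z)^{-p/2}$ is at most $p^j/j!$. Up to this order, the last series is therefore dominated coefficientwise by $\cosh(pz)^d$, and hence by $\exp(dp^2z^2/2)$.

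We have $\mathbb E\langle u,u'\rangle^{4k}\le(4k-1)!!/r^{2k}\le(2k/r)^{2k}$. Also $k!\ge(k/e)^k$ and $p^2\beta^4\le256\mu^2$. With $\zeta=\mu\sqrt{dD}/r\le1/30$, it follows that
$$\|\Lambda^{\le D}-1\|_{L^2(\mathbb P_0)}^2\le\sum_{1\le k\le D/4}\Big(\frac{2ek\,dp^2\beta^4}{r^2}\Big)^k\le\sum_{k\ge1}(350\zeta^2)^k\le700\zeta^2 .$$
Finally, $\mathbb E_1f-\mathbb E_0f=\mathbb E_0[(\Lambda^{\le D}-1)(f-\mathbb E_0f)]$, and the Cauchy–Schwarz inequality gives the claim. $\square$

### A.7 Proof of Proposition 1

For fixed $\widetilde U$ with columns $u_j$, the optimal $\widetilde V_{ij}$ is obtained by group soft thresholding. It is nonzero exactly when $a_i\|X_i^\top u_j\|_2>\lambda_i$. A global minimizer of (3) therefore maximizes
$$\sum_{i,j}\big(a_i\|X_i^\top u_j\|_2-\lambda_i\big)_+^2 .$$

Suppose that a global minimizer has structure $S$, so that it has $r_0<n$ active columns. Every unit vector $x$ orthogonal to them satisfies $a_i\|X_i^\top x\|_2\le\lambda_i$ for all $i$. Otherwise, choosing the inactive columns to include $x$ would improve the objective. By the min–max principle, $\lambda_i\ge a_i\sigma_{r_0+1}(X_i)$.

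Fix a pattern $b\in\mathcal C$ in advance. A fitted score $u$ with this pattern satisfies
$$\|X_i^\top u\|_2>\sigma_{r_0+1}(X_i)\ge\sigma_{2r_0+1}(E_i)\qquad(i\in b),$$
where we used $\operatorname{rank}Z_i\le r_0$. If $X_b$ is the concatenation of the views in $b$, then
$$\frac{\|X_b\|}{\sqrt{|b|}}\ge\Big(\frac1{|b|}\sum_{i\in b}\sigma_{2r_0+1}(E_i)^2\Big)^{1/2}. \tag{17}$$
This inequality involves neither $a_i$ nor $\lambda_i$.

Since $|b|\ge\delta d\to\infty$, (F1) bounds the left side of (17) by $\kappa\theta+\sqrt p+o_{\mathbb P}(\sqrt n)$. Since $r_0=o(n)$, the Marchenko–Pastur law, applied along subsequences on which $p/n$ converges, gives $\sigma_{2r_0+1}(E_i)\ge\sqrt n+\sqrt p-o_{\mathbb P}(\sqrt n)$. These variables are identically distributed. Markov's inequality, applied to the fraction of exceptional views, gives the same lower bound for the right side of (17). As $\limsup\kappa\theta/\sqrt n<1$, the probability of (17) tends to zero. $\square$
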